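# A Short Proof of the Phase Transition from Clean Training to Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xing, Song and Cheng (2022) state that, in Gaussian linear regression with $n$ samples and $d$ features, adversarial training follows clean training when the attack is much weaker than $\sqrt{d/n}$, and departs from it when the attack is much stronger. We give a short, self-contained proof based on one inequality for a single least-squares step. The small-attack argument treats all dimensions together, holds for all iterations, and loses no logarithmic factor. The published statement needs one correction: its small-attack part is false when $d/n\to1$. There our argument proves it with the threshold $|n-d|/n$, and we show that this order cannot be improved.

## 1 Introduction

Adversarial training fits a model to inputs that an attacker has moved by at most $\epsilon$. A basic question is how large $\epsilon$ can be before the procedure stops resembling clean training.

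Theorem 1 of Xing et al. (2022) answers this for linear regression, measuring distances against the standard deviation of the clean estimator. If $\epsilon\ll\sqrt{d/n}$, both procedures converge and their trajectories stay negligibly far apart. If $\epsilon\gg\sqrt{d/n}$, the adversarial estimator collapses to zero when $\liminf d/n>0$, and lies many standard deviations from the clean one when $d/n\to0$.

The published small-attack proof has three cases. The case $d\gg n$ is taken from a proof in Xing et al. (2021). The case $d\ll n$ bounds four gradient terms and imports boundedness and convergence results from Ba et al. (2020) and Xing et al. (2021). The case $d\asymp n$ is left to analogy, and the large-attack claims are only sketched. We know of no other proof of the theorem.

Our starting point is that an adversarial step is an ordinary least-squares step whose design matrix has moved by at most $\epsilon$ in operator norm. The nonsmooth adversarial loss then never has to be differentiated or smoothed.

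**Contributions**

- One inequality, obtained by expanding a square, gives the convergence of clean training, the convergence of adversarial training, and the closeness of the two trajectories. It replaces the three cases and all the imported results on training dynamics.
- Each large-attack claim about the estimator follows from a lower bound on the loss at one deterministic point, using only means and variances.
- We give a counterexample to the published statement when $d/n\to1$, and determine the right order of the threshold there.

The only result quoted in the proof of the theorem is a standard moment estimate for the pseudoinverse of a Gaussian matrix.

## 2 Other Related Works

**Least Squares and Gradient Methods** Our one-step inequality is of a classical kind. It is the distance recursion of the subgradient method (Shor, 1985) for a quadratic, and a version underlies the robustness analysis of the LMS filter (Hassibi et al., 1996). Our trajectory bound has the shape of the perturbation bound of Wedin (1973) for least-squares solutions.

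**Adversarial Training** Regression against a worst-case design appears in El Ghaoui and Lebret (1997), and Ribeiro et al. (2023) express adversarial training in this form. The latter also characterize when the minimizer is the minimum-norm interpolator and when it is zero. The zero criterion in our proof of Theorem 1(b) is theirs, and we include its two-line derivation. Stefansson et al. (2026) extend both characterizations to Wasserstein-robust regression. Javanmard et al. (2020) compute the asymptotic risks of the minimizer when $d\asymp n$, and Sabelli (2026) studies high-dimensional stochastic gradient dynamics.

## 3 Adversarial Training

The data are $n$ independent pairs with $y_i=x_i^\top\theta_0+\xi_i$, where $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,\sigma^2)$ are independent, $\sigma>0$ is fixed, and $\|\theta_0\|=\Theta(1)$. Stack them as $Y=X\theta_0+\xi$, and put $A=X/\sqrt n$ and $b=Y/\sqrt n$. Unmarked norms are Euclidean or operator norms.

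The $\mathcal L_2$ adversarial training loss is

$$
F(\theta)=\max_E\|(A+E)\theta-b\|^2=\frac1n\sum_{i=1}^n\big(|x_i^\top\theta-y_i|+\epsilon\|\theta\|\big)^2. \tag{1}
$$

The maximum is over matrices whose rows have norm at most $\epsilon/\sqrt n$, so $\|E\|\le\epsilon$. For $\theta\ne0$ it is attained by the matrix $E(\theta)$ with rows

$$
\frac{\epsilon}{\sqrt n}\,\operatorname{sgn}(x_i^\top\theta-y_i)\,\frac{\theta^\top}{\|\theta\|},
$$

where either sign may be used at a tie. At $\theta=0$ every attack is optimal, and we take $E(0)=0$.

Training starts from zero and alternates an attack with a gradient step. Absorbing a factor 2 into the learning rate $\eta$, it reads

$$
\theta^{(t+1)}(\epsilon)=\theta^{(t)}(\epsilon)-\eta B_t^\top\big(B_t\theta^{(t)}(\epsilon)-b\big),\qquad B_t=A+E_t,\quad E_t=E(\theta^{(t)}(\epsilon)). \tag{2}
$$

Clean training is the case $\epsilon=0$. For $\epsilon>0$, let $\widehat\theta(\epsilon)$ be any minimizer of $F$. Let $\widehat\theta(0)=A^+b$ be the minimum-norm least-squares estimator, and write

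$$
s=\|Std(\widehat\theta(0))\|_F=\big(\operatorname{tr}Var(\widehat\theta(0))\big)^{1/2}.
$$

Limits are taken as $n\to\infty$ along deterministic sequences $d=d_n$ and $\epsilon=\epsilon_n>0$. As in Xing et al. (2022), we assume $|n-d|\ge2$.

## 4 Phase Transition in Linear Regression

Define

$$
\epsilon^*=\sqrt{\frac dn}\cdot\frac{|n-d|}{\max(n,d)}.
$$

Then $\epsilon^*\asymp\sqrt{d/n}$ whenever $d/n$ stays away from 1. This includes $d/n\to0$ and $d/n\to\infty$.

**Theorem 1.** *Let $N=n+d+\lceil\epsilon\rceil$, $\eta=N^{-7}$ and $T=2N^{10}$.*

*(a) If $\epsilon/\epsilon^*\to0$, then $\|\theta^{(T)}(0)-\widehat\theta(0)\|$ and $\|\theta^{(T)}(\epsilon)-\widehat\theta(\epsilon)\|$ are both $o_P(\min\{1,s\})$, and*

$$
\sup_{t\ge0}\|\theta^{(t)}(\epsilon)-\theta^{(t)}(0)\|/s\to0\quad\text{in probability.}
$$

*(b) If $\epsilon/\sqrt{d/n}\to\infty$ and $\liminf d/n>0$, then $\widehat\theta(\epsilon)=0\ne\widehat\theta(0)$ with probability tending to 1. Moreover,*

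$$
\max_{t\le T}\|\theta^{(t)}(\epsilon)\|=o_P\big(\min\{1,\|\theta^{(T)}(0)\|\}\big).
$$

*(c) If $\epsilon/\sqrt{d/n}\to\infty$ and $d/n\to0$, then, in probability,*

$$
\|\widehat\theta(\epsilon)-\widehat\theta(0)\|/s\to\infty\qquad\text{and}\qquad\max_{t\le T}\|\theta^{(t)}(\epsilon)-\theta^{(t)}(0)\|/s\to\infty .
$$

The proof is in Appendix A.1.

Parts (b) and (c) contain all the large-attack claims of Xing et al. (2022), and make precise their assertion that the trajectories differ. Part (a) contains their small-attack claim whenever $d/n$ stays away from 1. In these cases our hypotheses are weaker, since their symbols $\ll$ and $\gg$ require a margin larger than every power of $\log n$.

When $d/n\to1$, part (a) assumes more than the published statement does. This is unavoidable.

**Proposition 1.** *Suppose $d/n\to1$, $\epsilon\to0$ and $\epsilon/\epsilon^*\to\infty$. Then*

$$
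s\to\infty,\qquad\|\widehat\theta(\epsilon)\|=o_P(s),\qquad s=O_P(\|\widehat\theta(0)\|).
$$

*Hence no choice of $(\eta,T)$ makes both optimization errors $o_P(1)$ while keeping $\|\theta^{(T)}(\epsilon)-\theta^{(T)}(0)\|=o_P(s)$.*

The proof is in Appendix A.2. For example, $d=n-\lceil\sqrt n\rceil$ and $\epsilon=n^{-1/4}$ satisfy the published small-attack hypothesis, but its conclusion fails.

**Remark 1.** The exponents in $\eta$ and $T$ let one schedule serve every case and are not optimized. Suppose $d/n$ stays away from 1 in (a). Then any schedule with $\eta(1+d/n)\to0$ and $\eta T(1+d/n)\to\infty$ gives the same closeness, with optimization errors $o_P(1)$. This follows from (5), (7) and (8) below, Lemma 1, and the standard bound $\mathbb E\|X\|\le\sqrt n+\sqrt d$. It covers the schedule that Xing et al. (2022) use for $d\ll n$.

## 5 Conclusion

The small-attack phase is a consequence of the stability of least-squares steps under changes of the design. The threshold is $\sqrt{d/n}$ away from $d=n$, and drops to $|n-d|/n$ near $d=n$, where the design is ill-conditioned. Like the original theorem, our results locate the transition up to order. They leave the window $\epsilon\asymp\epsilon^*$ undecided.

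## A Proofs

We abbreviate

$$
\alpha_t=\theta^{(t)}(\epsilon),\qquad\alpha=\widehat\theta(\epsilon),\qquad\beta_t=\theta^{(t)}(0),\qquad\beta=\widehat\theta(0).
$$

Let $V$ be the row space of $A$ and $\mu$ the smallest positive singular value of $A$. Put $M=\|A\|+\epsilon$ and $\rho=\|A\beta-b\|$. Finally, let

$$
p=\min(n,d),\qquad k=|n-d|,\qquad g=\frac{k}{\sqrt{n(p+k)}},
$$

so that $\epsilon^*=g\sqrt{p/n}\le g$.

### A.1 Theorem 1

We first record the sizes of the clean quantities, then prove two deterministic lemmas, and then combine them.

We use the following fact (Halko et al., 2011, Proposition 10.2). If $Z$ is a $p\times(p+k)$ standard Gaussian matrix and $k\ge2$, then

$$
\mathbb E\|Z^+\|_F^2=\frac p{k-1},\qquad\mathbb E\|Z^+\|\le\frac{e\sqrt{p+k}}k. \tag{3}
$$

It is stated there for $p\ge2$. For $p=1$, both parts follow from $\mathbb E[1/\chi^2_{k+1}]=1/(k-1)$.

**Lemma 1.** *We have*

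$$
1/\mu=O_P(1/g),\qquad\mathbb E\big[\|\beta\|^2+\rho^2/g^2\big]=O(n/k),\qquad s^2\ge\sigma^2p/(k-1).
$$

*If $d<n$, then $s^2=\mathbb E\|\beta-\theta_0\|^2=\sigma^2d/(k-1)$.*

*Proof of Lemma 1.* The first claim follows from (3), since $1/\mu=\sqrt n\|X^+\|$.

Write $\beta=X^+X\theta_0+X^+\xi$. The second term is centered given $X$, and its mean squared norm is $\sigma^2p/(k-1)$ by (3). The first term equals $\theta_0$ if $d<n$. This proves the claims about $s$.

By rotation invariance, $\mathbb E\|X^+X\theta_0\|^2=\|\theta_0\|^2p/d$. Both $p/d$ and $p/(k-1)$ are at most $2n/k$. Lastly, $\rho=0$ if $d>n$, and $\mathbb E\rho^2=\sigma^2k/n=\sigma^2g^2n/k$ if $d<n$. $\square$

**Lemma 2.** *If $\|B\|\le M$, then for all vectors $v$ and $w$,*

$$
\|v-\eta B^\top(Bv+w)\|^2\le\|v\|^2-\eta\|Bv\|^2+\eta\|w\|^2-\eta(1-\eta M^2)\|Bv+w\|^2. \tag{4}
$$

*Proof of Lemma 2.* Expand the left side and use

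$$
2\langle Bv,Bv+w\rangle=\|Bv\|^2+\|Bv+w\|^2-\|w\|^2.\qquad\square
$$

Suppose $\eta M^2\le1/2$. We apply (4) three times.

For clean training, take $B=A$, $v=\beta_t-\beta\in V$ and $w=0$. Since $A^\top A\beta=A^\top b$, we get $\|\beta_{t+1}-\beta\|^2\le\|\beta_t-\beta\|^2-\eta\|A(\beta_t-\beta)\|^2$. Therefore

$$
\|\beta_t-\beta\|^2\le e^{-\eta\mu^2t}\|\beta\|^2,\qquad\eta\sum_{t\ge0}\|A(\beta_t-\beta)\|^2\le\|\beta\|^2. \tag{5}
$$

For adversarial training, take $B=B_t$, $v=\alpha_t-\alpha$ and $w=B_t\alpha-b$. By (1), $\|Bv+w\|^2=F(\alpha_t)$ and $\|w\|^2\le F(\alpha)\le F(0)=\|b\|^2$. Therefore

$$
\|\alpha_{t+1}-\alpha\|^2\le\|\alpha_t-\alpha\|^2-\eta\|B_t(\alpha_t-\alpha)\|^2-\frac\eta2\big(F(\alpha_t)-F(\alpha)\big)+\eta^2M^2\|b\|^2. \tag{6}
$$

The third application is to the difference of the trajectories, in the next lemma.

**Lemma 3.** *Put $m=\mu/2$. If $\epsilon\le m$ and $\eta M^2\le1/2$, then for every $t\ge0$,*

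$$
\|\alpha_t-\alpha\|^2\le\big(e^{-\eta m^2t}+\eta M^2\big)\frac{\|b\|^2}{m^2}, \tag{7}
$$

$$
\|\alpha_t-\beta_t\|^2\le\frac{2\epsilon^2}{m^2}\Big(5\|\beta\|^2+\frac{\rho^2}{m^2}\Big). \tag{8}
$$

*Proof of Lemma 3.* The rows of $E_t$ are multiples of $\alpha_t^\top$. By induction, $\alpha_t$ and the rows of $E_t$ and $B_t$ lie in $V$. Also $\|B_tv\|\ge(\mu-\epsilon)\|v\|\ge m\|v\|$ for $v\in V$. Thus $B_t$ has row space $V$, and its positive singular values are at least $m$.

We have $\alpha\in V$, since otherwise projection onto $V$ would decrease (1). As $\|A\alpha-b\|^2\le F(\alpha)\le\|b\|^2$, it follows that $\|\alpha\|\le\|b\|/m$. Now (6) gives

$$
\|\alpha_{t+1}-\alpha\|^2\le(1-\eta m^2)\|\alpha_t-\alpha\|^2+\eta^2M^2\|b\|^2,
$$

which implies (7).

Let $\delta_t=\alpha_t-\beta_t\in V$ and $r_t=A\beta_t-b$. Since $E_t^\top r_t\in V$, we can write $E_t^\top r_t=B_t^\top z_t$ with $\|z_t\|\le\epsilon\|r_t\|/m$. Subtracting the clean update from (2) gives

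$$
\delta_{t+1}=\delta_t-\eta B_t^\top(B_t\delta_t+w_t),\qquad w_t=E_t\beta_t+z_t.
$$

By (4), $\|\delta_{t+1}\|^2\le(1-\eta m^2)\|\delta_t\|^2+\eta\|w_t\|^2$. We have $\|\beta_t\|\le2\|\beta\|$ by (5), and $\|r_t\|^2=\rho^2+\|A(\beta_t-\beta)\|^2$ by orthogonality. Hence

$$
\|w_t\|^2\le2\epsilon^2\Big(4\|\beta\|^2+\frac{\rho^2}{m^2}\Big)+\frac{2\epsilon^2}{m^2}\|A(\beta_t-\beta)\|^2.
$$

Iterate from $\delta_0=0$. Sum the first term using $\eta\sum_{j\ge0}(1-\eta m^2)^j=1/m^2$, and the second using (5). This gives (8). $\square$

*Proof of Theorem 1.* We have $\|b\|=O_P(1)$ and $\|A\|\le\|A\|_F=O_P(\sqrt d)$. Thus $\eta M^2=O_P(N^{-5})$, and we may work on the event $\eta M^2\le1/2$. Lemma 1 gives $1/\mu=O_P(N)$, $\|\beta\|=O_P(\sqrt N)$ and $s\ge\sigma/\sqrt N$. Since $\eta T=2N^3$, (5) yields

$$
\sup_{t\ge T/2}\|\beta_t-\beta\|=O_P(1/N)=o_P(\min\{1,s\}). \tag{9}
$$

**(a)** Since $\epsilon=o(g)$, Lemma 3 applies with probability tending to 1. By (7), $\|\alpha_T-\alpha\|=O_P(1/N)$. By (8) and Lemma 1,

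$$
\sup_t\frac{\|\alpha_t-\beta_t\|}s=O_P\bigg(\frac\epsilon g\cdot\frac{\sqrt{n/k}}{\sqrt{p/k}}\bigg)=O_P(\epsilon/\epsilon^*).
$$

**(b)** The inequality $z^2\ge y_i^2+2|y_i|(z-|y_i|)$ shows that the $i$th summand in (1) is at least $y_i^2-2y_ix_i^\top\theta+2\epsilon|y_i|\|\theta\|$. Hence

$$
F(\theta)\ge F(0)+\frac2n\big(\epsilon\|Y\|_1-\|X^\top Y\|\big)\|\theta\|.
$$

By Chebyshev's inequality, $\|Y\|_1/n\ge\sigma/2$ with probability tending to 1. Also

$$
\mathbb E\|X^\top Y/n\|^2\le\|\theta_0\|^2+\frac1n\mathbb E\big[y_1^2\|x_1\|^2\big]=O(1+d/n)=o(\epsilon^2).
$$

So zero is the unique minimizer with probability tending to 1, whereas $\beta\ne0$ almost surely.

For the trajectories, (6) with $\alpha=0$ gives $\max_{t\le T}\|\alpha_t\|^2\le T\eta^2M^2\|b\|^2=O_P(N^{-2})$. Given $X$, the variable $n\|A\beta\|^2/\sigma^2$ is noncentral $\chi^2_p$, and $p\asymp n$. Thus $1/\|\beta\|\le\|A\|/\|A\beta\|=O_P(\sqrt N)$, and (9) completes the proof of (b).

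**(c)** Here $s\asymp\sqrt{d/n}$. Choose a deterministic $h$ with $s=o(h)$ and $h=o(\min\{\epsilon,1\})$. Put $u=\theta_0/\|\theta_0\|$ and $\bar\theta=\theta_0-hu$. The residuals $r_i=x_i^\top\bar\theta-y_i$ are $N(0,q^2)$ with $q^2=\sigma^2+h^2$.

Fix the attack $E(\bar\theta)$ in (1), and bound the resulting quadratic below by its tangent at $\bar\theta$. For all $\theta$,

$$
F(\theta)\ge F(\bar\theta)+2\langle G,\theta-\bar\theta\rangle,\qquad G=\frac1n\sum_{i=1}^n\big(|r_i|+\epsilon\|\bar\theta\|\big)\big(\operatorname{sgn}(r_i)x_i+\epsilon u\big). \tag{10}
$$

The summands are i.i.d., and $\mathbb E[x_i\mid r_i]=-hr_iu/q^2$. Hence $\mathbb EG=au$, where

$$
a=\mathbb E\Big[\big(|r_1|+\epsilon\|\bar\theta\|\big)\big(\epsilon-h|r_1|/q^2\big)\Big]\asymp\epsilon(1+\epsilon)
$$

because $h=o(\epsilon)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|G-au\|^2=O\big((1+\epsilon)^2(d+\epsilon^2)/n\big)=o(a^2).
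$$

So $\|G-au\|\le a/5$ with probability tending to 1. On this event, if $\|\theta-\theta_0\|\le h/4$, then (10) gives

$$
F(\theta)-F(\alpha)\ge2a\Big(\frac{3h}4-\frac15\cdot\frac{5h}4\Big)=ah.
$$

Since $\epsilon$ and $h$ both dominate $\sqrt{d/n}$, we have $nah\to\infty$. Thus, with probability tending to 1,

$$
F(\theta)\le F(\alpha)+1/n\quad\Longrightarrow\quad\|\theta-\theta_0\|>h/4. \tag{11}
$$

Take $\theta=\alpha$. The first claim follows because $\|\beta-\theta_0\|=O_P(s)$ and $h/s\to\infty$.

For the trajectories, note that $\|\alpha\|^2\le F(\alpha)/\epsilon^2\le n\|b\|^2$ for large $n$. Summing (6) over $t<T$ shows that some $t\in[T/2,T)$ satisfies

$$
F(\alpha_t)-F(\alpha)\le\frac{4\|\alpha\|^2}{\eta T}+4\eta M^2\|b\|^2=O_P(N^{-2}).
$$

With probability tending to 1, (11) applies to this $\alpha_t$. On the other hand, $\|\beta_t-\theta_0\|=O_P(s)$ by (9). This proves the second claim. $\square$

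### A.2 Proposition 1

*Proof of Proposition 1.* Here $\epsilon^*\sim k/n$, so $k=o(\epsilon n)$. Lemma 1 and $s^2\le\mathbb E\|\beta\|^2$ give $s^2\asymp n/k\to\infty$.

*The clean estimator is large.* The variable $\|X^+\xi\|^2$ has the law of $\sigma^2z^\top(ZZ^\top)^{-1}z$, where $Z$ is as in (3) and $z\sim N(0,I_p)$ is independent of $Z$. The ratio $\|z\|^2/z^\top(ZZ^\top)^{-1}z$ is $\chi^2_{k+1}$ (Muirhead, 1982, Theorem 3.2.12), and so is $O_P(k)$. Since $\|z\|^2/n\to1$ in probability, $s=O_P(\|X^+\xi\|)$. As $\|\beta\|\ge\|X^+\xi\|-\|\theta_0\|$, we get $s=O_P(\|\beta\|)$.

*The adversarial estimator is small.* Let $X_j$ consist of the first $j=p-\lceil\epsilon n\rceil$ columns of $X$, so that $n-j\sim\epsilon n\to\infty$. Put $\tilde\theta=\theta_0+(X_j^+\xi,0)$. Then $Y-X\tilde\theta$ is the projection of $\xi$ onto the orthogonal complement of these columns. Using this and (3),

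$$
\mathbb E\|A\tilde\theta-b\|^2=\sigma^2\frac{n-j}n=O(\epsilon),\qquad\mathbb E\|\tilde\theta\|^2=\|\theta_0\|^2+\frac{\sigma^2j}{n-j-1}=O(1/\epsilon).
$$

By (1),

$$
\epsilon^2\|\alpha\|^2\le F(\alpha)\le F(\tilde\theta)\le2\|A\tilde\theta-b\|^2+2\epsilon^2\|\tilde\theta\|^2=O_P(\epsilon).
$$

Hence $\|\alpha\|^2=O_P(1/\epsilon)=o_P(s^2)$.

If some $(\eta,T)$ had the stated properties, the triangle inequality would give $\|\alpha-\beta\|=o_P(s)$. Then $\|\beta\|=o_P(s)$, contradicting $s=O_P(\|\beta\|)$. $\square$
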